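# A sharp moment condition for data-driven stabilization of weakly mode observable jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider output-feedback stabilization of a noise-free Markov jump linear system with $d\ge2$ known modes, when the active mode is hidden and the transition matrix is unknown. The distributionally robust design of Schuurmans and Patrinos presupposes a gain that is stabilizing under arbitrary switching. For weakly mode observable systems, we replace this requirement by a condition on the true chain alone. A single adaptive, dithered output feedback is exponentially mean-square stabilizing for every irreducible transition matrix for which some constant output gain stabilizes the moment of order $2(d^2-d+1)$. For every $d$ and every lower order, this fails for some plant, even if the controller measures the state and the mode. If one controller must meet a prescribed decay rate for all moment orders at once, the optimal ratio between the assumed and the achieved order rises from $d^2-d+1$ to $d^2-d+2$. Without mode observability no finite order suffices in general, even for two modes.

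## I. Introduction

### A. Background and motivation

A controller that learns the transition probabilities of a Markov jump linear system (MJLS) is sometimes misled by an atypical mode sequence. Being misled for $t$ steps may have exponentially small probability, but the state can grow exponentially in the meantime. Consistent estimation alone therefore does not give mean-square stability.

One remedy is to assume that some gain is stabilizing along every mode sequence. Learning is then unnecessary for stability. We are interested in plants for which learning is necessary, and ask how well a plant must be stabilizable with a *known* transition matrix in order to be mean-square stabilizable with an *unknown* one. We measure this by the order of the moment that can be stabilized, and determine the critical order.

### B. Related work

Our starting point is the work of Schuurmans and Patrinos [1]. They estimate past modes of a weakly mode observable system, form ambiguity sets for the transition probabilities, and obtain a feedback $u_t=K_ty_t$ from a linear matrix inequality (LMI). Their Theorem IV.1 asserts mean-square stability if the confidence parameters are summable and the LMI is feasible at all times. This includes the initial time, when the ambiguity sets are the whole simplex. The observability notions go back to [2], [3].

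With measured states and modes, sufficient conditions for the stability of learning predictive controllers are given in [4] and [5]. The latter uses a backup solution computed for a maximal uncertainty polytope. The adaptive scheme of [6] also learns the system matrices, starting from a stabilizing controller. For hidden modes and measured states, necessary and sufficient conditions for stabilizability are available in discrete time [7] and continuous time [8], but with a known transition law. Online learning is used to switch among candidate controllers in [9], [10]. To our knowledge, no earlier work determines the loss in moment order caused by an unknown transition matrix.

We use several existing ideas. The growth rates below are weighted versions of the $L^p$-norm joint spectral radius (see [11]). The weight update is regret matching [12], analysed by Blackwell's potential argument [13]. Geometric means of probability laws are classical in testing [14], and Hölder's inequality is used to transfer exponential moments between laws in [15]. Consistent mode sequences and dither are used as in [1].

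### C. Contributions

Throughout, $d\ge2$ is the number of modes and
$$m:=d^2-d+1 .$$

Our main result, Theorem IV.3, concerns weakly mode observable plants. For each $q>0$ it gives one controller that exponentially stabilizes the $q$th moment for every irreducible transition matrix whose moment of order $mq$ can be stabilized by a constant output gain. For $q=2$, this hypothesis is strictly weaker than that of [1, Thm. IV.1]. The feedback has the same form as in [1], but the gains are selected differently.

Theorem IV.4 treats all orders $q$ with a single controller, for a prescribed decay rate, with $m+1$ in place of $m$. Theorem IV.6 shows that both factors are optimal over the class of weakly mode observable plants with $d$ modes. It also shows that no finite factor exists for general plants with two modes.

As in [1], the system is noise-free and its matrices are known. We make no claim of computational efficiency.

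### D. Notation

Let $W=\{1,\dots,d\}$. We write $\Delta_n$ for the probability simplex in $\mathbb R^n$ and $\mathcal M$ for the set of $d\times d$ stochastic matrices. Norms are Euclidean or induced, and $\operatorname{spr}$ is the spectral radius. Inequalities, positivity and logarithms of matrices are entrywise, except that $\prec$ denotes the definite order. The positive part of a vector $R$ is $R^+$.

Words over $W$ are concatenated by juxtaposition, and $1^s$ is the word of $s$ ones. For a $d\times d$ matrix $G$, put $G(w_0\cdots w_T)=\prod_{s=1}^TG_{w_{s-1}w_s}$. Given nonnegative matrices $G_k$, numbers $q_k$ and $\lambda\in\Delta_n$, put
$$(G^\lambda)_{ij}=\prod_k (G_k)_{ij}^{\lambda_k},\qquad \bar q(\lambda)=\sum_k\lambda_kq_k ,$$
with the convention $0^0=1$.

## II. Preliminaries and problem statement

Consider the system
$$x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t,\qquad y_t=C_{\theta_t}x_t, \tag{1}$$
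where $u_t\in\mathbb R^{n_u}$ and $(\theta_t)$ is a Markov chain on $W$ with transition matrix $P$. The matrices $A_i,B_i,C_i$ are known. The matrix $P$, the law of $\theta_0$ and the deterministic initial state $x_0$ are unknown.

An *output-feedback controller* chooses $u_t$ as a measurable function of $y_{[0,t]}$ and of a random seed independent of the chain. A *full-information controller* may also use $x_{[0,t]}$ and $\theta_{[0,t]}$. The controllers we construct have the form
$$u_t=K_ty_t+e_t. \tag{2}$$
Here $K_t$ is a Borel function of past inputs and outputs. The dither variables $e_t$ have densities, and are independent of each other and of the chain.

Our aim is to stabilize (1), with one such controller, for as many $P$ as possible. All expectations are unconditional, so they include the learning phase.

### A. Mode observability

A mode path on an interval $[s,t]$ is *consistent* with the data $(u_{[s,t-1]},y_{[s,t]})$ if it produces these outputs from these inputs for some value of $x_s$. The following is the standing assumption of [1].

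**Definition II.1.** System (1) is *weakly mode observable* (weakly MO) if there are integers $\alpha,\omega\ge0$ and $N>\alpha+\omega$, and a Lebesgue null set $\mathcal N\subset\mathbb R^{Nn_u}$, with the following property. If $u_{[0,N-1]}\notin\mathcal N$, then any two paths consistent with the same data on $[0,N]$ agree on $[\alpha,N-\omega]$.

**Lemma II.2.** *Let (1) be weakly MO and controlled by (2). Almost surely, for all $s\le t$, every path consistent with the data on $[s,t]$ equals the true path on $[s+N,t-N]$.*

*Proof.* Given the modes and the earlier inputs, $u_t$ has a density. Given the modes, any $N$ consecutive inputs therefore have a joint density. Hence almost surely no such input window lies in $\mathcal N$. For $\tau\in[s+N,t-N]$, apply Definition II.1 on $[\tau-\alpha,\tau-\alpha+N]\subset[s,t]$. ∎

### B. Moment stability

For a gain $K$, let $F_i=A_i+B_iKC_i$ and $\Phi_K(w_1\cdots w_T)=F_{w_T}\cdots F_{w_1}$. For a matrix $G\ge0$ and $q\ge0$, define
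$$Z_T(G,q,K)=\max_{i\in W}\sum_{w\in W^T}G(iw)\,\|\Phi_K(w)\|^q .$$
Since $Z_{T+T'}\le Z_TZ_{T'}$, Fekete's lemma gives
$$\sigma(G,q,K):=\lim_{T}Z_T^{1/T}=\inf_TZ_T^{1/T}.$$
For $P\in\mathcal M$ and $q>0$, put
$$\rho_q(P,K)=\sigma(P,q,K)^{1/q},\qquad \rho_q(P)=\inf_K\rho_q(P,K).$$
Thus $\rho_q(P)<1$ means that some constant feedback $u=Ky$, chosen with knowledge of $P$, makes $\mathbb E_P\|x_t\|^q$ decay exponentially from every initial state and mode.

**Lemma II.3.** *Fix a gain $K$.*

1. *$\rho_q(P,K)$ is nondecreasing in $q$ and upper semicontinuous in $(P,q)\in\mathcal M\times(0,\infty)$.*
2. *If $G'_{ij}=\exp(c+h_j-h_i)G_{ij}$ with $c\in\mathbb R$ and $h\in\mathbb R^d$, then $\sigma(G',q,K)=\exp(c)\,\sigma(G,q,K)$.*
3. *$\sigma(G,0,K)=\operatorname{spr}G$, and $\sigma(G^\lambda,\bar q(\lambda),K)\le\prod_k\sigma(G_k,q_k,K)^{\lambda_k}$ whenever all $q_k\ge0$.*
4. *If $P_1,\dots,P_n\in\mathcal M$, $q>0$ and $\lambda_k>0$, then*
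$$\sigma(P^\lambda,q,K)\le\rho_{q/\lambda_k}(P_k,K)^q. \tag{3}$$

*Proof.* Each $Z_T(P,q,K)^{1/(qT)}$ is continuous in $(P,q)$, and nondecreasing in $q$ by Jensen's inequality. Taking the infimum over $T$ gives item 1. In item 2, the terms $h_j-h_i$ telescope along a word. Item 3 consists of Gelfand's formula and Hölder's inequality applied to the sum in $Z_T$. For item 4, use item 3 with order $q/\lambda_k$ at index $k$ and order $0$ at all other indices. ∎

## III. Online mode estimation and gain selection

The controller keeps weights on a list of candidate models, and selects a gain for their weighted geometric mean. In this section we assume that such gains exist. Section IV constructs lists for which they do.

**Definition III.1.** A sequence $(G_k,q_k)_{k\ge1}$ of positive $d\times d$ matrices and positive numbers is *compatible* if, for every $n$ and every $\lambda\in\Delta_n$, some gain $K$ satisfies $\sigma(G^\lambda,\bar q(\lambda),K)<1$.

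### A. Gain tables and block lengths

**Lemma III.2.** *For a compatible sequence and each $n$, there are a finite set of gains $\mathcal K_n$, an integer $T_n\ge n$ and a number $\varphi_n\in(0,1]$ with the following property. Put $g_n(K,w)=\max\{\|\Phi_K(w)\|,\varphi_n\}$. For every $\lambda\in\Delta_n$, some $K\in\mathcal K_n$ satisfies*
$$\sum_{w\in W^{T_n}}G^\lambda(iw)\,g_n(K,w)^{\bar q(\lambda)}\le1\qquad\text{for all }i\in W. \tag{4}$$

*Proof.* For each $\lambda$ there are $K$ and $T$ with $Z_T(G^\lambda,\bar q(\lambda),K)<1/2$, and this persists near $\lambda$. By compactness, finitely many pairs $(K,T)$ cover $\Delta_n$. Let $\mathcal K_n$ consist of their gains, and let $T_n\ge n$ be a common multiple of their lengths. Submultiplicativity preserves the bound $1/2$ at length $T_n$. Finally, take $\varphi_n$ so small that $\varphi_n^{\bar q(\lambda)}\sum_{w\in W^{T_n}}G^\lambda(iw)\le1/2$ for all $i$ and $\lambda$. ∎

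Choose a nondecreasing sequence $M_n\ge T_n$ such that
$$|\log G_k(iw)|\le M_n,\qquad q_k|\log g_n(K,w)|\le M_n,\qquad \|\Phi_K(w)\|\le\exp(M_n)$$
for all $k\le n$, $i\in W$, $K\in\mathcal K_n$ and all words $w$ of length at most $T_n$. For $b\ge1$, let
$$n(b)=\max\{n:\ M_n\le M_1b^{1/4}\}.$$
This sequence is nondecreasing and tends to infinity.

Put $t_0=0$ and $t_b=t_{b-1}+T_{n(b)}$. *Block $b$* is the interval $[t_{b-1},t_b-1]$. Let $w_b$ be its mode word and $i_b$ the mode just before it, with the convention $i_1=1$.

Fix $\varepsilon>0$. In block $b$, the dither is uniform on a centred ball whose radius $\varepsilon_b>0$ satisfies
$$T_{n(b)}\exp(M_{n(b)})\max_i\|B_i\|\;\varepsilon_b\le\varepsilon\,2^{-b}\prod_{a\le b}\varphi_{n(a)}. \tag{5}$$

### B. Weight update

The vectors below are finitely supported sequences indexed by the candidates.

**Algorithm 1.** Set $R_{-1}=R_0=0$. For $b=1,2,\dots$:

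1. Let $\lambda_b=R_{b-2}^+/\|R_{b-2}^+\|_1$, or $\lambda_b=(1,0,\dots)$ if $R_{b-2}^+=0$.
2. Let $\bar K_b$ be the first gain in $\mathcal K_{n(b)}$ that satisfies (4) for $\lambda_b$. Apply $u_t=\bar K_by_t+e_t$ throughout block $b$.
3. If $b\ge2$, put $a=b-1$. Take the lexicographically first path consistent with the data of blocks $\max\{a-1,1\},\dots,a+1$. Read off from it estimates $\hat\imath_a,\hat w_a$ of $i_a,w_a$, with $\hat\imath_1=1$. For $k\le n(a)$, put
$$S_{a,k}=\log G_k(\hat\imath_a\hat w_a)+q_k\log g_{n(a)}(\bar K_a,\hat w_a),\qquad \psi_{a,k}=S_{a,k}-\sum_j\lambda_{a,j}S_{a,j}.$$
Set $\psi_{a,k}=0$ for $k>n(a)$, and $R_a=R_{a-1}+\psi_a$.

The algorithm uses neither $P$ nor the observability index $N$.

**Proposition III.3.** *Let (1) be weakly MO, and run Algorithm 1 with a compatible sequence. For every $k$ and $\beta>0$ there is a constant $c_0$ such that, for every $P\in\mathcal M$ with $P\le\beta G_k$,*
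$$\mathbb E_P\|x_t\|^{q_k}\le c_0\,\beta^t\exp(c_0t^{7/8})\,(\|x_0\|+\varepsilon)^{q_k}$$
*for all $t$, all $x_0$ and all laws of $\theta_0$.*

*Proof.* See Appendix B. ∎

## IV. Data-driven control

### A. Geometric means of transition matrices

By (3), a gain designed for one candidate also serves a geometric mean in which that candidate has enough weight. The next lemma, a form of Carathéodory's theorem, provides such a candidate.

**Lemma IV.1.** *Let $G_1,\dots,G_n$ be positive matrices, let $q_1,\dots,q_n>0$, and let $\lambda\in\Delta_n$. There is $\mu\in\Delta_n$ with at most $m+1$ nonzero entries such that $\bar q(\mu)=\bar q(\lambda)$ and*
$$\sigma(G^\lambda,\bar q(\lambda),K)\le\sigma(G^\mu,\bar q(\mu),K)\qquad\text{for all }K.$$
*If all $q_k$ are equal, $m$ nonzero entries suffice.*

*Proof.* The matrices $(c+h_j-h_i)_{ij}$ form a subspace $\mathcal V\subset\mathbb R^{d\times d}$ of dimension $d$. Consider the polytope of all $\mu\ge0$ with
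$$\sum_k(\mu_k-\lambda_k)\log G_k\in\mathcal V,\qquad\sum_k\mu_k=1,\qquad\bar q(\mu)=\bar q(\lambda).$$
It contains $\lambda$ and is defined by $(d^2-d)+2=m+1$ linear equations. The last equation is redundant if all $q_k$ are equal. Each vertex therefore has at most $m+1$, respectively $m$, nonzero entries.

On this polytope, the constant $c$ in the first condition equals $\sum_k(\mu_k-\lambda_k)\log(G_k)_{11}$. This is an affine function of $\mu$ that vanishes at $\lambda$, so it is nonnegative at some vertex. Apply Lemma II.3(2) at that vertex. ∎

The set of stabilizable transition matrices need not be compact, and decay rates may deteriorate towards its boundary. To obtain exponential decay throughout this set, we give each candidate its own margin.

Fix $q>0$ and let $\mathcal S=\{P\in\mathcal M:\rho_{mq}(P)<1\}$. We call $\delta>0$ a *margin* for a positive matrix $P_1\in\mathcal S$ if, for all positive $P_2,\dots,P_m\in\mathcal S$ and all $\mu\in\Delta_m$ with $\mu_1>0$, some gain $K$ satisfies
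$$\sigma(P^\mu,q,K)<\exp(-m\delta\mu_1). \tag{6}$$

**Lemma IV.2.** *For every irreducible $P\in\mathcal S$ there are a positive rational matrix $P_1\in\mathcal S$ and a rational margin $\delta$ for $P_1$ such that $P\le\exp(\delta/2)P_1$.*

*Proof.* By Lemma II.3(1), there are a gain $K^\circ$, an order $p>mq$, a number $\gamma\in(0,1)$ and an open neighbourhood $U'$ of $P$ in $\mathcal M$ on which $\rho_p(\cdot,K^\circ)\le\gamma$. In particular, $U'\subset\mathcal S$. Let $U\subset U'$ be a compact neighbourhood of $P$ that consists of irreducible matrices.

For $P_1\in U$ and $P_2\in\mathcal M\setminus U'$, let $Q(P_1,P_2)$ be their entrywise geometric mean. It is bounded above by the irreducible stochastic matrix $(P_1+P_2)/2$, and differs from it. The Perron–Frobenius theorem gives $\operatorname{spr}Q(P_1,P_2)<1$. By compactness, these spectral radii have a common upper bound $\chi\in(0,1)$.

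Put
$$s=\frac qp<\frac1m,\qquad\kappa=\frac{1-s}{m-1}-\frac1m\in(0,1),$$
and choose a rational $\delta>0$ with $\exp(-m\delta)>\max\{\gamma^q,\chi^{2\kappa}\}$. We show that $\delta$ is a margin for every positive $P_1\in U$. Let $P_2,\dots,P_m$ and $\mu$ be as in (6).

*Case 1: some $P_k\in U'$ has $\mu_k\ge s$.* Then $q/\mu_k\le p$, and (3) gives $\sigma(P^\mu,q,K^\circ)\le\gamma^q$. This implies (6).

*Case 2: there is no such $k$.* Then $\mu_1<s$. After relabelling the other indices, $\mu_2\ge(1-s)/(m-1)=1/m+\kappa$. Since $\mu_2>s$, we have $P_2\notin U'$.

Write $P^\mu$ as a geometric mean in which $P_2$ has weight $1/m$ and $Q(P_1,P_2)$ has weight $2\kappa\mu_1$. The remaining factors are the stochastic matrices $P_1,P_2,P_3,\dots,P_m$, with the nonnegative weights
$$(1-\kappa)\mu_1,\quad \mu_2-\tfrac1m-\kappa\mu_1,\quad \mu_3,\ \dots,\ \mu_m.$$
Choose $K$ with $\rho_{mq}(P_2,K)<1$. Apply Lemma II.3(3) with order $mq$ on the factor of weight $1/m$ and order $0$ on the others. This gives $\sigma(P^\mu,q,K)\le\chi^{2\kappa\mu_1}$, which implies (6).

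Positive rational matrices are dense in $\mathcal M$, and $\delta$ does not depend on $P_1\in U$. We can therefore choose $P_1$ so close to $P$ that $P\le\exp(\delta/2)P_1$. ∎

### B. Controller design

**Theorem IV.3.** *Let (1) be weakly MO, and let $q,\varepsilon>0$. There is a controller (2), depending only on the plant, $q$ and $\varepsilon$, with the following property. For every irreducible $P$ with $\rho_{mq}(P)<1$, there are $c_P<\infty$ and $\gamma_P\in(0,1)$ such that*
$$\mathbb E_P\|x_t\|^q\le c_P\,\gamma_P^{\,t}\,(\|x_0\|+\varepsilon)^q$$
*for all $t$, all $x_0$ and all laws of $\theta_0$. In particular, for $q=2$, stabilizability of the moment of order $2(d^2-d+1)$ by a constant output gain suffices for exponential mean-square convergence.*

*Proof.* Enumerate all pairs $(P_k,\delta_k)$ in which $P_k\in\mathcal S$ is positive and rational and $\delta_k$ is a rational margin for $P_k$. If there are none, Lemma IV.2 shows that there is nothing to prove. Put $G_k=\exp(\delta_k)P_k$ and $q_k=q$.

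We check compatibility. By Lemma IV.1, it suffices to consider $\mu$ with at most $m$ nonzero entries. Let $j$ maximize $\mu_j\delta_j$. Apply (6) with $P_j$ as the first matrix, adding matrices of weight zero if necessary. This yields a gain $K$ with
$$\sigma(G^\mu,q,K)=\exp\Big(\sum_k\mu_k\delta_k\Big)\sigma(P^\mu,q,K)<\exp\Big(\sum_k\mu_k\delta_k-m\mu_j\delta_j\Big)\le1 .$$

Run Algorithm 1 with this sequence. For an irreducible $P\in\mathcal S$, Lemma IV.2 provides $k$ with $P\le\exp(-\delta_k/2)G_k$. Proposition III.3 gives the claim with $\gamma_P=\exp(-\delta_k/4)$. ∎

This controller is tuned to one order $q$. For a prescribed decay rate, one more unit in the factor removes the need to choose $q$.

**Theorem IV.4.** *Let (1) be weakly MO, and let $r>0$. There is a controller (2), depending only on the plant and $r$, such that for every $P\in\mathcal M$, every $q>0$ and all initial conditions,*
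$$\rho_{(m+1)q}(P)<r\quad\Longrightarrow\quad\limsup_{t\to\infty}\big(\mathbb E_P\|x_t\|^q\big)^{1/(qt)}\le r .$$

*Proof.* Enumerate all rational pairs $(P_k,q_k)$ with $P_k\in\mathcal M$ positive and $\rho_{(m+1)q_k}(P_k)<r$. If there are none, Lemma II.3(1) shows that the claim is vacuous. Put $G_k=r^{-q_k}P_k$.

Let $\mu$ have at most $m+1$ nonzero entries, and write $\bar q=\bar q(\mu)$. Some $j$ satisfies $\mu_jq_j\ge\bar q/(m+1)$. Choose $K$ with $\rho_{(m+1)q_j}(P_j,K)<r$. By (3),
$$\sigma(G^\mu,\bar q,K)=r^{-\bar q}\sigma(P^\mu,\bar q,K)\le\big(\rho_{\bar q/\mu_j}(P_j,K)/r\big)^{\bar q}<1 .$$
By Lemma IV.1, the sequence is compatible. Run Algorithm 1 with $\varepsilon=1$.

Suppose that $\rho_{(m+1)q}(P)<r$. By Lemma II.3(1), the same inequality holds for some rational $q'\ge q$. By the same lemma, for every $\eta>0$ there is $k$ with $q_k=q'$ and
$$P\le(1+\eta)P_k=(1+\eta)r^{q'}G_k.$$
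Apply Proposition III.3 and let $\eta\to0$. This proves the bound for $q'$, and Jensen's inequality gives it for $q$. ∎

**Remark IV.5.** The dither serves only to ensure the conclusion of Lemma II.2. If the undithered inputs are discerning, as in [1, Assumption III.1], one may take $e_t=0$ and $\varepsilon=0$. Both theorems also apply with linear dynamic compensators of a fixed order in place of constant gains. Such a compensator is a constant gain for the plant augmented by a directly actuated and measured state, and this augmentation preserves weak mode observability.

### C. Optimality of the moment orders

**Theorem IV.6.** *In each statement below, the matrices $P_j\in\mathcal M$ are positive, and $(x_0,\theta_0)$ is a fixed initial condition known to the controller.*

1. *Let $d\ge2$, $q>0$ and $0<c<m$. There are a weakly MO plant with $d$ modes and $m$ matrices $P_j$ with $\rho_{cq}(P_j)<1$ such that every full-information controller satisfies*
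$$\max_j\ \limsup_{t\to\infty}\big(\mathbb E_{P_j}\|x_t\|^q\big)^{1/t}>1. \tag{7}$$
2. *Let $d\ge2$, $r>0$ and $0<c<m+1$. There are a weakly MO plant with $d$ modes and $m+1$ pairs $(P_j,q_j)$ with $\rho_{cq_j}(P_j)<r$ such that every full-information controller satisfies*
$$\max_j\ \limsup_{t\to\infty}\big(\mathbb E_{P_j}\|x_t\|^{q_j}\big)^{1/(q_jt)}>r.$$
3. *Let $q,c>0$ be arbitrary. There are a plant with two modes and finitely many matrices $P_j$ with $\rho_{cq}(P_j)<1$ such that every output-feedback controller satisfies (7).*

*Proof.* See Appendix B. ∎

Items 1 and 2 show that the factors in Theorems IV.3 and IV.4 cannot be lowered. Item 3 shows that a larger factor cannot replace mode observability in Theorem IV.3. These are worst-case statements over plants of unrestricted dimension, and a particular plant may need a smaller factor.

## V. Illustrative examples

### A. The setting of the distributionally robust design

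The LMI of [1], whose variables are shared by all vertices of the ambiguity sets, serves to certify
$$\sum_jp_jF_j^\top V_jF_j\prec V_i,\qquad V_i\succ0,$$
for every $p$ in the ambiguity set of row $i$. Before data arrive, that set is $\Delta_d$, so the initial gain $K_0$ satisfies $F_j^\top V_jF_j\prec V_i$ for all $i,j$.

Under the constant gain $K_0$, the quantity $x_t^\top V_{\theta_{t-1}}x_t$ then contracts uniformly along every mode path. Hence $\rho_p(P)<1$ for all $p$ and all $P$, and Theorem IV.3 applies to every irreducible chain.

### B. A plant that requires learning

Consider
$$x_{t+1}=1.1\,x_t+B_{\theta_t}u_t,\qquad y_t=x_t,\qquad B_1=1,\quad B_2=-1 .$$
If $u_t\ne0$, then $y_t$, $u_t$ and $y_{t+1}$ determine $\theta_t$, so the plant is weakly MO. Since $\max|1.1\pm K|>1$, no gain is stabilizing under arbitrary switching, and the hypothesis of [1] fails. No constant gain is even mean-square stabilizing for both of the i.i.d. laws $(0.9,0.1)$ and $(0.1,0.9)$, because the two growth factors average to $1.21+K^2$.

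Here $2m=6$. If $P_{11},P_{21}\ge0.9$, then
$$Z_1(P,6,-\tfrac14)\le0.9\cdot0.85^6+0.1\cdot1.35^6<0.95 .$$
The same bound holds for $K=\frac14$ if $P_{12},P_{22}\ge0.9$. Theorem IV.3 thus gives one controller that is exponentially mean-square stabilizing for all irreducible matrices in both families.

## VI. Conclusion

For noise-free, weakly mode observable plants with $d$ modes, not knowing the irreducible transition matrix reduces the order of the stabilizable moment by a factor of at most $d^2-d+1$, relative to constant output gains. This factor, one more than the number of free transition probabilities, is optimal. The controller uses growing estimation windows and gain tables obtained by compactness. Efficient implementations, noisy measurements and the optimal factor in a fixed state dimension are left open.

## Appendix

### A. Technical lemmas and auxiliary results

All three lower bounds use a plant in which the controller must divide a scalar among $n$ channels. Each channel amplifies its share if the next modes form a word from a given set, and deletes it otherwise.

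Let $n,T\ge2$ and $L_1,\dots,L_n>0$. Let $\mathcal W_1,\dots,\mathcal W_n\subset W^T$ be disjoint nonempty sets of words $w=w_0\cdots w_{T-1}$ with $w_0=1$. For a set $\mathcal W$ of such words, write
$$P[\mathcal W]=\sum_{w\in\mathcal W}P(w1).$$

The plant has input $u\in\mathbb R^{n-1}$ and scalar states $z$ and $\xi_{w,s}$, for $w\in\bigcup_k\mathcal W_k$ and $1\le s<T$. Its output is $y=z$. Put $v^k=u^k$ for $k<n$ and $v^n=z-\sum_{k<n}u^k$. In mode $\theta$, the next state, marked by a prime, is
$$\xi_{w,1}'=\mathbf 1_{\{\theta=w_0\}}v^k\quad(w\in\mathcal W_k),\qquad \xi_{w,s+1}'=\mathbf 1_{\{\theta=w_s\}}\xi_{w,s}\quad(1\le s\le T-2),$$
$$z'=\sum_kL_k\sum_{w\in\mathcal W_k}\mathbf 1_{\{\theta=w_{T-1}\}}\xi_{w,T-1}.$$
This system has the form (1), and it satisfies
$$z_{t+T}=\sum_kL_k\mathbf 1_{\{\theta_{[t,t+T-1]}\in\mathcal W_k\}}v^k_t,\qquad\sum_kv^k_t=z_t. \tag{8}$$

The *instrumented* plant has one more state, $\zeta_{t+1}=u^1_t$, and one more output, $\theta_t\zeta_t$. This output determines $\theta_t$ whenever $u^1_{t-1}\ne0$. The instrumented plant is therefore weakly MO, with $(N,\alpha,\omega)=(2,1,0)$.

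We consider two situations.

- **(A)** The plant is instrumented, and full-information controllers are allowed. For each $k$, all words $w1$ with $w\in\mathcal W_k$ have the same transition counts.
- **(B)** The plant is not instrumented, and only output feedback is allowed. In any concatenation of words of $\bigcup_k\mathcal W_k$, such words occur only at positions divisible by $T$.

**Lemma A.1.** *Assume (A) or (B). Let $P_1,\dots,P_n\in\mathcal M$ and $\lambda\in\Delta_n$ be positive, and let $q,c>0$. Put*
$$q_j=\frac q{n\lambda_j},\qquad D_{jk}=-\lambda_j\log P_j[\mathcal W_k],\qquad L_k=\tfrac12P_k[\mathcal W_k]^{-1/(cq_k)}.$$
*Then $\rho_{cq_k}(P_k)<1$ for all $k$. Suppose further that*
$$\frac nc\,D_{kk}-\sum_jD_{jk}>q\log(2n)\qquad\text{for all }k. \tag{9}$$
*Start from $\theta_0=1$ and $z_0=1$, with all other states zero. Then every allowed controller satisfies $\limsup_t(\mathbb E_{P_j}\|x_t\|^{q_j})^{1/t}>1$ for some $j$.*

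*Proof.* *Stabilizability.* A constant output gain realizes $v^k=z$ and $v^l=0$ for $l\ne k$. Under $P_k$, the probability that $b$ adjacent windows of length $T$ all lie in $\mathcal W_k$ is at most $P_k[\mathcal W_k]^{b-1}$. For $p=cq_k$ we have $L_k^pP_k[\mathcal W_k]=2^{-p}$. By (8), $\mathbb E_{P_k}|z_t|^p$ decays exponentially from every initial state and mode. For $t\ge T$, every other state is bounded in modulus by $\max_{t-T<s\le t}|z_s|$. Hence $\rho_p(P_k)<1$.

*Lower bound.* By a *cell* we mean a singleton $\{w\}\subset\bigcup_k\mathcal W_k$ in situation (A), and one of the sets $\mathcal W_k$ in situation (B). For a cell $o$, put $\Gamma(o)=\prod_jP_j[o]^{\lambda_j}$. Then
$$\sum_{o\subset\mathcal W_k}\Gamma(o)=\exp\Big(-\sum_jD_{jk}\Big). \tag{10}$$
In (B) this is the definition. In (A) it holds because $P_j(w1)$ is constant on $\mathcal W_k$.

For a sequence of cells $\mathbf o=(o_1,\dots,o_b)$, let $E_{\mathbf o}$ be the event that $\theta_{[(a-1)T,aT-1]}\in o_a$ for all $a\le b$ and $\theta_{bT}=1$. For fixed $b$, these events are disjoint, and $E_{\mathbf o}$ has probability $\prod_aP_j[o_a]$ under $P_j$.

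Fix the controller's seed. Then $z_{bT}$ and $v_{bT}$ are constant on $E_{\mathbf o}$. In (A), this is because the event determines $\theta_{[0,bT]}$. In (B), we have $z_t=0$ for all $t\le bT$ not divisible by $T$, and $z_{aT}=L_kv^k_{(a-1)T}$ if $o_a=\mathcal W_k$. By induction, the event determines all outputs and inputs up to time $bT$.

Write $z(\mathbf o)$ for the value of $z_{bT}$. By (8), some $k$ has $|v^k_{bT}|\ge|z(\mathbf o)|/n$. Extending $\mathbf o$ by the cells in $\mathcal W_k$ and using (10), we obtain
$$\sum_o\Gamma(o)\,|z(\mathbf o,o)|^q\ge\eta\,|z(\mathbf o)|^q,\qquad\eta:=\min_k\Big(\frac{L_k}n\Big)^q\exp\Big(-\sum_jD_{jk}\Big).$$
Since $L_k^q=2^{-q}\exp(nD_{kk}/c)$, condition (9) says that $\eta>1$.

By induction on $b$, and because $\sum_j\lambda_jq_j=q$,
$$\eta^b\le\sum_{\mathbf o}\prod_j\Big(\mathbb P_{P_j}(E_{\mathbf o})\,|z(\mathbf o)|^{q_j}\Big)^{\lambda_j}\le\sum_j\lambda_j\sum_{\mathbf o}\mathbb P_{P_j}(E_{\mathbf o})\,|z(\mathbf o)|^{q_j}.$$
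The second step is the weighted arithmetic–geometric mean inequality. Integrating over the seed gives $\max_j\mathbb E_{P_j}|z_{bT}|^{q_j}\ge\eta^b$ for every $b$. Some $j$ attains the maximum for infinitely many $b$. ∎

If $n$, $q$ and $c<n$ are fixed, then (9) eventually holds along any family of constructions in which
$$D_{kk}\to\infty\quad\text{and}\quad D_{jk}/D_{kk}\to0\qquad\text{for all }k\text{ and all }j\ne k. \tag{11}$$

### B. Deferred proofs

**Proof of Proposition III.3.** The constants $c_1,c_2$ below are deterministic. They do not depend on $b$, $P$, $x_0$, $\varepsilon$ or the law of $\theta_0$.

*Step 1: regret.* We have $|S_{b,j}|\le2M_{n(b)}$ and $n(b)\le M_{n(b)}$. Therefore
$$\|\psi_b\|^2\le16M_{n(b)}^3\le16M_1^3b^{3/4}.$$
The choice of $\lambda_b$ gives $\langle R_{b-2}^+,\psi_b\rangle=0$. With $\psi_0=0$, it follows that
$$\begin{aligned}\|R_b^+\|^2&\le\|R_{b-1}^++\psi_b\|^2\\&=\|R_{b-1}^+\|^2+2\langle R_{b-1}^+-R_{b-2}^+,\psi_b\rangle+\|\psi_b\|^2\\&\le\|R_{b-1}^+\|^2+2\|\psi_{b-1}\|\|\psi_b\|+\|\psi_b\|^2 .\end{aligned}$$
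Summation gives $R_{b,k}\le(48M_1^3)^{1/2}b^{7/8}$.

*Step 2: passage to the true modes.* Put
$$g_a=g_{n(a)}(\bar K_a,w_a),\qquad X_a=G^{\lambda_a}(i_aw_a)\,g_a^{\bar q(\lambda_a)}.$$
Choose $a_0\ge2$ with $n(a_0-1)>\max\{N,k\}$. All blocks from $a_0-1$ onwards are longer than $N$. By Lemma II.2, almost surely $(\hat\imath_a,\hat w_a)=(i_a,w_a)$ for all $a\ge a_0$. For these $a$,
$$\psi_{a,k}=\log\big(G_k(i_aw_a)g_a^{q_k}\big)-\log X_a .$$
For the finitely many $a<a_0$, both sides of this identity are bounded by a deterministic constant. Step 1 therefore gives, almost surely,
$$\prod_{a\le b}G_k(i_aw_a)g_a^{q_k}\le\exp(c_1b^{7/8})\prod_{a\le b}X_a\qquad\text{for all }b. \tag{12}$$

*Step 3: summation over mode paths.* Fix $x_0$ and the dither sequence. Then $\lambda_a$, $\bar K_a$ and $i_a$ are functions of $w_1,\dots,w_{a-1}$. Summing first over $w_b$, then over $w_{b-1}$, and so on, we obtain from (4) that
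$$\sum_{w_1,\dots,w_b}\ \prod_{a\le b}X_a\le1 .$$

The chain is independent of the dither, and $P\le\beta G_k$. The conditional probability of the path $w_1\cdots w_b$ is thus at most $c_2\beta^{t_b}\prod_{a\le b}G_k(i_aw_a)$, where $c_2\ge1$ accounts for the initial mode. For almost every dither sequence, (12) holds on all finite paths of positive probability. Hence
$$\mathbb E_P\prod_{a\le b}g_a^{q_k}\le c_2\,\beta^{t_b}\exp(c_1b^{7/8}). \tag{13}$$

*Step 4: the state.* By (5) and $g_a\ge\varphi_{n(a)}$,
$$\|x_{t_b}\|\le g_b\|x_{t_{b-1}}\|+\varepsilon2^{-b}\prod_{a\le b}g_a .$$
Induction gives $\|x_{t_b}\|\le\big(\|x_0\|+\varepsilon(1-2^{-b})\big)\prod_{a\le b}g_a$. For $t_b\le t<t_{b+1}$, another use of (5) yields
$$\|x_t\|\le\exp(M_{n(b+1)})\,(\|x_0\|+\varepsilon)\prod_{a\le b}g_a .$$
Here $b\le t$ and $t-t_b\le M_{n(b+1)}\le M_1(t+1)^{1/4}$. Raising to the power $q_k$ and using (13) proves the claim. ∎

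**Proof of Theorem IV.6.** For each item we verify (11) and apply Lemma A.1.

*Construction for items 1 and 2.* Let
$$\mathcal E=\{(1,a):a\in W\}\cup\{2,\dots,d\}^2 .$$
This set contains $d+(d-1)^2=m$ transitions. Let $H\to\infty$, and put $T=\lceil\exp(H^3)\rceil$. For $a,a'\ne1$, define
$$\begin{aligned}
\mathcal W_{(1,1)}&=\{1^T\},& h_{(1,1)}&=H,\\
\mathcal W_{(1,a)}&=\{1^s\,a\,1^{T-s-1}:1\le s\le T-1\},& h_{(1,a)}&=H^2,\\
\mathcal W_{(a,a')}&=\{1^s\,a\,a'\,1^{T-s-2}:1\le s\le T-2\},& h_{(a,a')}&=H^3.
\end{aligned}$$
Define also $\mathcal W_0=\{1\,2\,1\,2\,1^{T-4}\}$. These sets are disjoint and satisfy the condition on transition counts in (A).

Put $\epsilon_{(1,1)}=\exp(-H)$, and $\epsilon_\tau=\exp(-Th_\tau)$ for the other $\tau\in\mathcal E$. Let $P_\tau$ have the entry $\epsilon_\tau$ at position $\tau$. The other entries of that row share the remaining mass equally, and all other rows are uniform. For large $H$, every entry other than $\tau$ is at least $1/d$.

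Let $\mathcal W$ be one of the sets above, and suppose that its words $w1$ use the transition $\tau$ exactly $\nu$ times. Since $1\le|\mathcal W|\le T$,
$$d^{-T}\epsilon_\tau^\nu\le P_\tau[\mathcal W]\le T\epsilon_\tau^\nu .$$
Consequently,
$$\ell(\tau,\mathcal W):=-\frac1T\log P_\tau[\mathcal W]=\frac\nu T\log\frac1{\epsilon_\tau}+O(1),$$
where the implied constants depend only on $d$.

The transitions of $\mathcal E$ are used as follows.

- $\mathcal W_{(1,1)}$ uses $(1,1)$ exactly $T$ times, and every other set uses it fewer times.
- $\mathcal W_{(1,a)}$ also uses $(1,a)$ once.
- $\mathcal W_{(a,a')}$ also uses $(1,a)$ and $(a,a')$ once each.
- $\mathcal W_0$ also uses $(1,2)$ twice.

No other transitions of $\mathcal E$ occur. For distinct $\tau,\tau'\in\mathcal E$, we conclude that
$$\ell(\tau,\mathcal W_\tau)=h_\tau+O(1),\qquad\ell(\tau',\mathcal W_\tau)=O(h_\tau/H),\qquad\ell(\tau,\mathcal W_0)=O(H^2). \tag{14}$$

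*Item 1.* Use the $n=m$ indices $\tau\in\mathcal E$ with equal weights, so that every $q_\tau$ equals $q$. Then $D_{\tau'\tau}=(T/m)\,\ell(\tau',\mathcal W_\tau)$, and (14) gives (11). Since $c<m$, Lemma A.1 applies for large $H$.

*Item 2.* Use the $n=m+1$ indices in $\mathcal E\cup\{0\}$, with
$$q=1,\qquad\lambda_\tau=1/T\quad(\tau\in\mathcal E),\qquad\lambda_0=1-m/T .$$
Let $(P_0)_{1a}=1/(dT)$ for $a\ne1$, so that $(P_0)_{11}\ge1-1/T$. Let the other rows of $P_0$ be uniform.

For $T\ge4$, we have $(1-1/T)^T\ge1/4$, and each $\mathcal W_\tau$ with $\tau\in\mathcal E\setminus\{(1,1)\}$ contains at least $T/2$ words. Hence
$$P_0[\mathcal W_\tau]\ge\frac1{8d^3}\quad(\tau\in\mathcal E),\qquad P_0[\mathcal W_0]\le T^{-2}.$$
For large $H$, this gives $D_{0\tau}=O(1)$ and $D_{00}\ge\log T\ge H^3$. The remaining entries are $D_{\tau k}=\ell(\tau,\mathcal W_k)$, so (14) gives (11). Since $c<m+1$, Lemma A.1 proves the claim for $r=1$.

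For general $r$, multiply all $A_i$ and $B_i$ by $r$. This multiplies each $\rho_p(P)$ by $r$ and preserves weak mode observability. The map $(x_t,u_t,y_t)\mapsto r^t(x_t,u_t,y_t)$ identifies the trajectories and controllers of the two plants.

*Item 3.* Take $d=2$, an integer $n>\max\{c,1\}$ and equal weights. Let $\pi_j=j/(n+1)$, and let both rows of $P_j$ equal $(1-\pi_j,\pi_j)$.

For a large integer $J>n$, let $\mathcal W_k$ consist of all words
$$1^J\;2\;1^k\,2^{\,n+1-k}\;w'\;2$$
in which $w'\in W^{J^2}$ meets two conditions:

- it contains no $J$ consecutive ones;
- its frequency of twos differs from $\pi_k$ by at least $1/(2n+2)$.

These words have length $T=J^2+J+n+3$. The segment $1^k2^{n+1-k}$ makes the sets disjoint. In a concatenation, $1^J$ occurs only at the beginning of a word, so we are in situation (B).

Because the rows of $P_j$ are equal and $w_0=1$, the number $P_j(w1)$ is the probability of $w$ under the corresponding i.i.d. law. Hoeffding's inequality gives
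$$P_k[\mathcal W_k]\le2\exp\Big(-\frac{J^2}{2(n+1)^2}\Big).$$

Now let $j\ne k$. Under $P_j$, a random word $w'$ meets the frequency condition with probability tending to one as $J\to\infty$. It contains $1^J$ with probability at most $J^2(1-\frac1{n+1})^J$, which tends to zero. For large $J$, therefore,
$$P_j[\mathcal W_k]\ge\tfrac12(n+1)^{-(J+n+3)} .$$
In particular, the sets are nonempty. Thus $D_{kk}$ grows at least quadratically in $J$, while $D_{jk}=O(J)$ for $j\ne k$. This is (11), and Lemma A.1 completes the proof. ∎
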